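# ALMOST EUCLIDEAN MODELS FOR SPLIT NULL POINT PROBLEMS BETWEEN A HILBERT SPACE AND A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of a Banach space $E$ is visible to a self-adaptive algorithm for the split null point problem between a Hilbert space $\mathscr H$ and $E$. Let $E$ be reflexive, strictly convex and smooth. If $\mathscr H$ is separable and the norm of $E$ is uniformly Gâteaux differentiable, we show that the problem can be moved to a Hilbert space with an almost Euclidean, uniformly convex and smooth norm. The solution set, the residual norms and the search directions are unchanged, and hence so is every iterate. One such space serves at once for all $q$-uniformly smooth $E$ and all $q>1$. The new norm can be taken Euclidean for all problems over $E$ if and only if $E$ is 2-uniformly smooth. Otherwise, some run of the inertial algorithm of Zhang and Wang cannot be reproduced over a Hilbert space with the same remaining data and parameters, although each finite part of it can. A numerical example illustrates the construction.

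**Keywords.** Metric resolvent; Renorming; Self-adaptive step size; Split null point; Uniform smoothness.

## 1. INTRODUCTION

Many algorithms for split problems were first studied in Hilbert spaces and later extended to Banach spaces; see, e.g., [1, 6, 14, 15, 18]. Let $A$ and $B$ be maximal monotone operators on spaces $\mathscr H$ and $E$, and let $T:\mathscr H\to E$ be bounded and linear. The split null point problem is to find

$$x^*\in A^{-1}0\cap T^{-1}(B^{-1}0). \tag{1.1}$$

For two Hilbert spaces, Byrne et al. [2] proved the weak convergence of

$$x_{n+1}=J^A_\mu\big(x_n-\lambda T^*(I-J^B_\mu)Tx_n\big),\qquad 0<\lambda\|T\|^2<2, \tag{1.2}$$

where $J_\mu^A$ and $J^B_\mu$ are the resolvents.

In 2015, Takahashi [14] studied (1.1) in Banach spaces by means of the metric resolvent $Q^B_\eta$. In 2017, Eslamian et al. [6] treated a Hilbert space $\mathscr H$ and a Banach space $E$, with additional fixed point constraints. In this setting, with $J_E$ the normalized duality mapping, we write

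$$r_\eta(x)=(I-Q^B_\eta)Tx,\qquad U_\eta(x)=T^*J_Er_\eta(x),\qquad d_\eta(x)=\|r_\eta(x)\|. \tag{1.3}$$

Step sizes that avoid $\|T\|$, of the kind used by López et al. [8], were adapted to (1.1) in [1, 15, 16]. In 2023, Zhang and Wang [18] proposed the scheme

$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=w_n-\lambda_nU_{\eta_n}(w_n),\\ u_n=J^A_{\mu_n}z_n,\\ y_n=\delta_{n,0}u_n+\sum_{i=1}^n\delta_{n,i}v_{n,i},\quad v_{n,i}\in S_iu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n,\quad n\ge2.\end{cases} \tag{1.4}$$

Here the $S_i$ are multivalued demicontractive mappings, $f$ is a contraction, $D$ is strongly positive, and

$$\lambda_n=\frac{\tau_n}{2}\cdot\frac{d_{\eta_n}(w_n)^2}{\|U_{\eta_n}(w_n)\|^2+\|(I-J^A_{\mu_n})w_n\|^2},$$

with $z_n=w_n$ if the denominator vanishes. They proved strong convergence for uniformly convex and smooth $E$. They count the passage to a Banach space among their improvements on [16]; see [18, Remark 3.4].

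The objects $E$, $T$ and $B$ enter (1.4) only through $U_\eta$ and $d_\eta$, which are defined on $\mathscr H$. Since the step size is self-adaptive, even $\|T\|$ does not appear. This suggests a question that we have not found in the literature.

*Which properties of $E$ can the algorithm detect? In particular, does a Banach space produce any iterations that a Hilbert space does not?*

In this paper, we call a second triple $(F,\tilde T,\tilde B)$ a model of $(E,T,B)$ if it has the same $U_\eta$ and $d_\eta$ for every $\eta>0$. For reflexive, strictly convex and smooth $E$, we prove the following.

- If $\mathscr H$ is separable and the norm of $E$ is uniformly Gâteaux differentiable, there is a model over an almost Euclidean renorming of Hilbert space. A single uniformly convex and uniformly smooth renorming serves for all $q$-uniformly smooth $E$, $q>1$, and so for all $L_p$, $1<p<\infty$ (Theorem 3.1). The spaces $L_p$, even taken together, do not have this universal property (Proposition 3.4).
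- Every triple over $E$ has a model over a Hilbert space with its own norm exactly when $E$ is 2-uniformly smooth. When it is not, a single infinite run of (1.4) shows the failure (Theorems 3.2 and 3.3).

The closest earlier work that we know concerns Hilbert spaces. Combettes [3] expresses $I-T^*(I-J_1^B)T$, for $\|T\|\le1$, as one resolvent. Ryu et al. [11] construct operators with prescribed values by maximal extension, an idea that we use in Lemma 2.6. In Banach spaces, the inequalities of Xu [17] are the usual means of repeating Hilbert space estimates, whereas we transfer the problem itself. The square root in Theorem 3.2 imitates the dilation of Halmos [7], and the functions in Lemma 2.7 are of the type constructed by Salem [12].

## 2. PRELIMINARIES

In this section, we fix the terminology, quote two known results and prove the lemmas on which the construction rests.

All spaces are real, and Hilbert spaces are identified with their duals. We write $S_E$ for the unit sphere of $E$, $\rightharpoonup$ for weak convergence, and $N_C$ for the normal cone operator of a nonempty closed convex set $C$.

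We call $E$ *admissible* if it is reflexive, strictly convex and smooth. Then $J_E$ is a positively homogeneous bijection onto $E^*$, and it is the Gâteaux derivative of $\frac12\|\cdot\|^2$. If $B:E\to2^{E^*}$ is maximal monotone, $y\in E$ and $\eta>0$, then $Q^B_\eta y$ is the unique $\zeta\in E$ with $\eta^{-1}J_E(y-\zeta)\in B\zeta$; see [10]. For $B=N_C$, it is the metric projection of $y$ onto $C$.

**Definition 2.1.** A *triple* $(E,T,B)$ on a Hilbert space $\mathscr H$ consists of an admissible space $E$, a bounded linear operator $T:\mathscr H\to E$ and a maximal monotone operator $B$ on $E$. It is a *Hilbert triple* if the norm of $E$ comes from an inner product. A triple $(F,\tilde T,\tilde B)$ on $\mathscr H$ is a *model* of $(E,T,B)$ if the corresponding mappings (1.3) satisfy

$$\tilde U_\eta(x)=U_\eta(x),\qquad \tilde d_\eta(x)=d_\eta(x)\qquad\forall\,x\in\mathscr H,\ \eta>0.$$

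Since $T^{-1}(B^{-1}0)$ is the zero set of $d_\eta$, a model has the same solutions of (1.1). For every triple, the monotonicity of $B$ gives

$$\langle r_\eta(x)-r_\eta(x'),J_Er_\eta(x)-J_Er_\eta(x')\rangle\le\langle x-x',U_\eta(x)-U_\eta(x')\rangle. \tag{2.1}$$

For a Hilbert triple, it follows that $U_\eta$ is $\|T\|^2$-Lipschitz.

**Definition 2.2.** For $v\in E$ and $t>0$, put

$$\varrho_v(t)=\sup_{y\in S_E}\big(\|y+tv\|+\|y-tv\|-2\big).$$

(i) The norm is *uniformly Gâteaux differentiable* if $\varrho_v(t)/t\to0$ as $t\to0$ for each $v$.

(ii) $E$ is *uniformly smooth* if this convergence is uniform in $v\in S_E$.

(iii) $E$ is *$q$-uniformly smooth*, where $1<q\le2$, if $\varrho_v(t)\le Ct^q$ for some $C$ and all $v\in S_E$, $t>0$.

(iv) $E$ is *$\varepsilon$-Euclidean* if it carries a Hilbert norm $|\cdot|$ with $(1+\varepsilon)^{-1}|y|\le\|y\|\le(1+\varepsilon)|y|$ for all $y$.

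**Lemma 2.3.** [4, 5] *Let $Y$ be a reflexive Banach space and $F=Y^*$.*

*(i) If there is a uniformly continuous $N:S_Y\to S_F$ with $\langle u,N(u)\rangle=1$ for all $u\in S_Y$, then $Y$ is uniformly smooth and $F$ is uniformly convex.*

*(ii) Suppose that $u_n-u_n'\rightharpoonup0$ whenever $u_n,u_n'\in S_Y$ and $\|u_n+u'_n\|\to2$. Then the norm of $F$ is uniformly Gâteaux differentiable. If the convergence is always strong, then $F$ is uniformly smooth.*

**Lemma 2.4.** [17] *A smooth Banach space $E$ is 2-uniformly smooth if and only if, for some $\kappa_E>0$,*

$$\|y+v\|^2\le\|y\|^2+2\langle v,J_Ey\rangle+\kappa_E\|v\|^2\qquad\forall\,y,v\in E.$$

*For $L_p$ with $2\le p<\infty$, one can take $\kappa_E=p-1$.*

The next lemma is a form of the usual duality between smoothness and convexity.

**Lemma 2.5.** *Let $E$ be admissible.*

*(i) If the norm is uniformly Gâteaux differentiable, then for each $v\in E$ there is a nondecreasing $\omega_v:(0,\infty)\to(0,\infty)$ such that*

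$$1-\langle y,J_Ez\rangle\ge\omega_v\big(|\langle v,J_Ey-J_Ez\rangle|\big)$$

*for all $y,z\in S_E$ with $\langle v,J_Ey-J_Ez\rangle\ne0$.*

*(ii) If $E$ is $q$-uniformly smooth and $p=q/(q-1)$, then there is $c_E>0$ such that $1-\langle y,J_Ez\rangle\ge c_E\|J_Ey-J_Ez\|^p$ for all $y,z\in S_E$.*

*Proof.* Apply the inequality $\|y+tv\|+\|y-tv\|\ge\langle y+tv,J_Ez\rangle+\langle y-tv,J_Ey\rangle$ to $v$ and to $-v$. This gives

$$1-\langle y,J_Ez\rangle\ge t|\langle v,J_Ey-J_Ez\rangle|-\varrho_v(t).$$

For (i), take $\omega_v(s)=\sup_{0<t\le1}(ts-\varrho_v(t))$. For (ii), use $\varrho_v(t)\le Ct^q$ and maximize over $v\in S_E$ and $t>0$. □

We now reduce the construction of models to a statement that does not involve $B$.

**Lemma 2.6.** *Let $(E,T,B)$ be a triple, $F$ an admissible space and $\tilde T:\mathscr H\to F$ bounded and linear. Let $\emptyset\ne\Sigma\subset S_E$, and suppose that $\Theta:\Sigma\to S_F$ satisfies*

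$$\tilde T^*J_F\Theta y=T^*J_Ey,\qquad\langle\Theta y,J_F\Theta z\rangle\ge\langle y,J_Ez\rangle\qquad\forall\,y,z\in\Sigma. \tag{2.2}$$

*Then there is a maximal monotone $\tilde B$ on $F$ such that $\tilde U_\eta(x)=U_\eta(x)$ and $\tilde d_\eta(x)=d_\eta(x)$ whenever $r_\eta(x)\in[0,\infty)\Sigma$. In particular, $\Sigma=S_E$ gives a model. If $B$ is the subdifferential of a proper lower semicontinuous convex function, or a normal cone operator, then $\tilde B$ can be chosen of the same kind.*

*Proof.* Extend $\Theta$ by $\Theta(ty)=t\Theta y$ for $t\ge0$. The extension preserves norms and still satisfies (2.2). For each pair $i=(x_i,\eta_i)$ with $r_i:=r_{\eta_i}(x_i)\in[0,\infty)\Sigma$, put

$$\zeta_i=Tx_i-r_i,\quad\zeta_i^*=\eta_i^{-1}J_Er_i,\qquad\tilde\zeta_i=\tilde Tx_i-\Theta r_i,\quad\tilde\zeta_i^*=\eta_i^{-1}J_F\Theta r_i.$$

We may assume that there is at least one such pair. We have $\zeta_i^*\in B\zeta_i$, and for any two pairs $i,k$,

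$$\begin{aligned}\eta_i\langle\tilde\zeta_k-\tilde\zeta_i,\tilde\zeta_i^*\rangle&=\langle x_k-x_i,T^*J_Er_i\rangle+\|r_i\|^2-\langle\Theta r_k,J_F\Theta r_i\rangle\\&\le\langle x_k-x_i,T^*J_Er_i\rangle+\|r_i\|^2-\langle r_k,J_Er_i\rangle=\eta_i\langle\zeta_k-\zeta_i,\zeta_i^*\rangle.\end{aligned} \tag{2.3}$$

Divide by $\eta_i$ and add the inequality with $i$ and $k$ exchanged. This shows that the set $\{(\tilde\zeta_i,\tilde\zeta_i^*)\}$ is monotone. Let $\tilde B$ be a maximal monotone extension. By uniqueness, $Q^{\tilde B}_{\eta_i}\tilde Tx_i=\tilde\zeta_i$. Thus $\tilde r_{\eta_i}(x_i)=\Theta r_i$, which gives the first assertion.

If $B$ is a subdifferential, divide (2.3) by $\eta_i$ and sum over cycles. The set is then cyclically monotone, so it extends to a subdifferential, which is maximal monotone [9]. If $B=N_C$, the right side of (2.3) is nonpositive. We may then take $\tilde B=N_{\tilde C}$, where $\tilde C$ is the closed convex hull of the points $\tilde\zeta_i$. □

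The second condition in (2.2) asks for a very flat subset of $S_F$, although $F$ must be strictly convex and smooth. We obtain it from two increasing functions that, at every scale, do most of their growing in different places.

**Lemma 2.7.** *Let $\{a_n\}\subset(0,\frac16]$. There are odd increasing homeomorphisms $g,h$ of $\mathbb R$, with $g(t+1)=g(t)+1$ and $h(t+1)=h(t)+1$, such that*

$$\Delta(s,t):=(g(s)-g(t))(h(s)-h(t))\le4a_1\cdots a_n\quad\text{if }|s-t|\le6^{-n}, \tag{2.4}$$

*and $\Delta(s,t)\le(1+|s-t|)^2$ for all $s,t$. Moreover:*

*(i) for every nondecreasing $\omega:(0,\infty)\to(0,\infty)$, one can choose $\{a_n\}$ so that $\Delta(s,t)\le\omega(|s-t|)$ for $0<|s-t|\le\frac16$;*

*(ii) if $\{a_n\}$ is constant, then $h\circ g^{-1}$ is Hölder continuous on bounded sets.*

*Proof.* Let $\nu_1$ and $\nu_2$ be the laws of two random numbers in $[0,1]$, each with independent digits in base 6. Call the digits $0,5$ heavy for $\nu_1$, and the digits $2,3$ heavy for $\nu_2$. In the $n$-th place, each heavy digit has probability $\frac12-2a_n$, and each other digit has probability $a_n$.

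Both measures are nonatomic, have full support and are symmetric about $\frac12$. Extend them periodically to $\mathbb R$, and let $g,h$ be their distribution functions, normalized by $g(0)=h(0)=0$. These are odd increasing homeomorphisms that commute with translation by 1. This gives the bound $(1+|s-t|)^2$.

Let $I,I'$ be equal or adjacent intervals of the grid $6^{-n}\mathbb Z$. For each $k\le n$, their ancestors in the grid $6^{-k}\mathbb Z$ are equal or adjacent. Their $k$-th digits therefore differ by at most 1 modulo 6. So it cannot happen that the digit of $I$ is heavy for $\nu_1$ while that of $I'$ is heavy for $\nu_2$. Hence $\nu_1(I)\nu_2(I')\le a_1\cdots a_n$. An interval of length at most $6^{-n}$ lies in two adjacent grid intervals, and (2.4) follows.

For (i), take $a_n=\min\{\frac16,\frac14\omega(6^{-n-1})\}$. For (ii), let $a_n=a$. Then $|h(s)-h(t)|\le2^{1-n}$ if $|s-t|\le6^{-n}$, and $|g(s)-g(t)|\ge a^n$ if $|s-t|\ge2\cdot6^{-n}$. Thus $h$ and $g^{-1}$ are Hölder continuous on bounded sets. □

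The function $g(t)-t$ is odd and 1-periodic, and we have

$$|g(t)-t|\le1,\qquad\int_{-1/2}^{1/2}g(t+\xi)\,d\xi=t. \tag{2.5}$$

With $g,h$ we associate the even, strictly convex function $b(s)=\int_0^sh(g^{-1}(t))\,dt$. For any convex function $\beta$, we write

$$m_\beta(\varphi,\psi)=\beta(\varphi)+\beta(\psi)-2\beta\Big(\frac{\varphi+\psi}2\Big)\ge0.$$

**Lemma 2.8.** *Let $P$ be a probability measure, and put $I_b(\varphi)=\int b(\varphi)\,dP$ for $\varphi\in L_2(P)$. Then $I_b$ has the uniformly continuous gradient $\nabla I_b(\varphi)=b'\circ\varphi$, and $\|\nabla I_b(\varphi)\|\le1+\|\varphi\|$. If $m_{I_b}(\varphi_n,\psi_n)\to0$, then $\|\varphi_n-\psi_n\|\to0$. Finally,*

$$\langle g\circ\varphi-g\circ\psi,\nabla I_b(g\circ\varphi)-\nabla I_b(g\circ\psi)\rangle=\int\Delta(\varphi,\psi)\,dP. \tag{2.6}$$

*Proof.* The function $b'(s)-s$ is continuous, odd, 1-periodic and bounded by 1. Hence $b(s)-s^2/2$ is 1-periodic, and $m_b(s,t)=\frac14(s-t)^2+O(1)$. The function $m_b$ is also continuous, positive for $s\ne t$, and invariant under $(s,t)\mapsto(s+1,t+1)$. Consequently, for each $\alpha>0$ there is $C_\alpha$ with

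$$|b'(s)-b'(t)|\le\alpha+C_\alpha|s-t|,\qquad(s-t)^2\le\alpha+C_\alpha m_b(s,t).$$

The assertions on the gradient and on $m_{I_b}$ follow by integration. Identity (2.6) follows from $b'\circ g=h$. □

The last lemma places a piece of the graph of a convex function on an almost Euclidean sphere.

**Lemma 2.9.** *Let $K$ be a Hilbert space, and let $\beta:K\to[0,\infty)$ be even and convex with $\beta(0)=0$. Assume that*

*(a) $\beta$ is differentiable, and $\nabla\beta$ is uniformly continuous on bounded sets;*

*(b) if $\{\varphi_n\},\{\psi_n\}$ are bounded and $m_\beta(\varphi_n,\psi_n)\to0$, then $\varphi_n-\psi_n\rightharpoonup0$ and $\beta(\varphi_n)-\beta(\psi_n)\to0$.*

*Let $\varepsilon,R>0$. Then $K\oplus\mathbb R$ can be renormed as an $\varepsilon$-Euclidean, uniformly convex space $F$ with a uniformly Gâteaux differentiable norm and the following property. There are $c>0$ and a mapping $\Lambda:\{\varphi\in K:\|\varphi\|\le R\}\to S_F$ such that*

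$$J_F\Lambda\varphi\in\{c\varphi\}\times\mathbb R,\qquad1-\langle\Lambda\varphi,J_F\Lambda\psi\rangle\le\langle\varphi-\psi,\nabla\beta(\varphi)-\nabla\beta(\psi)\rangle. \tag{2.7}$$

*Here duality is given by the inner product of $K\oplus\mathbb R$. If $\varphi_n-\psi_n$ always converges strongly in (b), then $F$ is uniformly smooth.*

*Proof.* Let $0<\sigma\le\frac14$ and $c=\sigma/R$. Choose $\kappa\in(0,1]$ such that $\kappa\beta(\varphi/c)\le\sigma$ for $\|\varphi\|\le1$. Put

$$\chi(t)=t^2-(|t|-1+\sigma)_+^2,\qquad\Phi(\varphi,t)=\chi(t)+\kappa\beta(\varphi/c)+(\|\varphi\|-\sigma)_+^2.$$

The function $\chi$ is convex, strictly increasing in $|t|$, and affine on $[1-\sigma,\infty)$. The function $\Phi$ is even and convex, and its gradient is uniformly continuous on bounded sets.

If $\|\varphi\|^2+t^2\le1-\sigma$, then $\Phi(\varphi,t)\le1$. Conversely, $\Phi(\varphi,t)\le1$ implies $|t|,\|\varphi\|\le1+\sigma$, and hence

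$$\|\varphi\|^2+t^2\le1+4\sigma^2+2\sigma(1+\sigma)\le1+4\sigma.$$

Let $Y$ be $K\oplus\mathbb R$ with unit ball $\{\Phi\le1\}$, and let $F=Y^*$. For small $\sigma$, the space $F$ is $\varepsilon$-Euclidean.

On $S_Y=\{\Phi=1\}$, convexity gives $\langle\nabla\Phi(u),u\rangle\ge1$. The mapping

$$N(u)=\nabla\Phi(u)/\langle\nabla\Phi(u),u\rangle \tag{2.8}$$

is therefore uniformly continuous on $S_Y$, and $N(u)$ is a norming functional of $u$. By Lemma 2.3(i), $F$ is uniformly convex.

Next, let $u_n=(\varphi_n,t_n)$ and $u_n'=(\psi_n,t_n')$ lie in $S_Y$, with $\|u_n+u_n'\|\to2$. Then $m_\Phi(u_n,u_n')\to0$, and the same holds for each of the three convex terms of $\Phi$. By (b), $\varphi_n-\psi_n\rightharpoonup0$, and the values of the second term at $u_n$ and $u_n'$ differ by $o(1)$. The same is true of the third term, because it is the square of a nonnegative convex function $\ell$, and

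$$m_{\ell^2}(\varphi,\psi)\ge\tfrac12(\ell(\varphi)-\ell(\psi))^2.$$

Since $\Phi(u_n)=\Phi(u_n')$, the numbers $\chi(t_n)$, $\chi(t_n')$ and $\chi(\frac{t_n+t_n'}2)$ differ by $o(1)$. So do $|t_n|$, $|t_n'|$ and $\frac12|t_n+t_n'|$, whence $t_n-t_n'\to0$. Lemma 2.3(ii) now gives both smoothness assertions.

For $\|\varphi\|\le R$, let $u(\varphi)=(c\varphi,t)$, where $t>0$ solves $\chi(t)=1-\kappa\beta(\varphi)$. Then $u(\varphi)\in S_Y$ and $t>1-\sigma$. Put $\Lambda\varphi=N(u(\varphi))$, so that $J_F\Lambda\varphi=u(\varphi)$. At $u=u(\varphi)$ and $u'=u(\psi)$, we are in the affine part of $\chi$, and the third term of $\Phi$ vanishes together with its gradient. Therefore

$$\begin{aligned}1-\langle\Lambda\varphi,u'\rangle&\le\langle\nabla\Phi(u),u-u'\rangle=\Phi(u')-\Phi(u)-\langle\nabla\Phi(u),u'-u\rangle\\&=\kappa\big(\beta(\psi)-\beta(\varphi)-\langle\nabla\beta(\varphi),\psi-\varphi\rangle\big)\le\langle\varphi-\psi,\nabla\beta(\varphi)-\nabla\beta(\psi)\rangle.\end{aligned}$$

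This proves (2.7). □

## 3. MAIN RESULTS

In this section, we construct the models and determine when they can be Hilbert triples. The standing assumptions are as follows.

$(A_1)$ $\mathscr H$ is a Hilbert space, and $E$ is an admissible Banach space.

$(A_2)$ $T:\mathscr H\to E$ is bounded, linear and nonzero, and $B:E\to2^{E^*}$ is maximal monotone.

We do not assume that (1.1) has a solution.

**Theorem 3.1.** *Let $\mathscr H$ be separable and $\varepsilon>0$.*

*(i) There are a separable, $\varepsilon$-Euclidean, uniformly convex and uniformly smooth space $F$, depending only on $\varepsilon$, and a bounded linear operator $T_0:\mathscr H\to F$ with the following property. If $E$ is $q$-uniformly smooth for some $q>1$, then every triple $(E,T,B)$ has a model $(F,LT_0,\tilde B)$, where the number $L>0$ depends only on $\varepsilon$, $E$ and $\|T\|$.*

*(ii) Let the norm of $E$ be uniformly Gâteaux differentiable, and let $T$ be given. There are an $\varepsilon$-Euclidean, uniformly convex space $F$ with a uniformly Gâteaux differentiable norm and a bounded linear operator $\tilde T:\mathscr H\to F$ such that, for every $B$, the triple $(E,T,B)$ has a model $(F,\tilde T,\tilde B)$.*

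*In both cases, if $B$ is a subdifferential or a normal cone operator, then $\tilde B$ can be chosen of the same kind.*

*Proof.* We may assume that $\mathscr H=\ell_2$, with unit vectors $e_j$. Indeed, regard $\mathscr H$ as a subspace of $\ell_2$, extend $T$ by zero on $\mathscr H^\perp$, and restrict the resulting model to $\mathscr H$.

**Step 1.** We reduce both assertions to one inequality.

Suppose that $K$ and $\beta$ satisfy the hypotheses of Lemma 2.9, that $V:\ell_2\to K$ is bounded and linear, and that a mapping $\Gamma:\ell_2\to K$ satisfies

$$V^*\Gamma(a)=a,\qquad\|\Gamma(a)\|\le\|a\|+2. \tag{3.1}$$

Put

$$W(a,a')=\langle\Gamma(a)-\Gamma(a'),\nabla\beta(\Gamma(a))-\nabla\beta(\Gamma(a'))\rangle.$$

Take $F,c,\Lambda$ from Lemma 2.9 with $R=3$, and let $T_0x=(c^{-1}Vx,0)$. For $L\ge\|T\|$ and $y\in S_E$, put $a(y)=L^{-1}T^*J_Ey$, so that $\|a(y)\|\le1$. We claim that every $(E,T,B)$ has a model $(F,LT_0,\tilde B)$ of the required kind, provided that

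$$W(a(y),a(z))\le1-\langle y,J_Ez\rangle\qquad\forall\,y,z\in S_E. \tag{3.2}$$

Indeed, let $\Theta y=\Lambda\Gamma(a(y))$. By (2.7), (3.1) and (3.2),

$$(LT_0)^*J_F\Theta y=LV^*\Gamma(a(y))=T^*J_Ey,\qquad1-\langle\Theta y,J_F\Theta z\rangle\le1-\langle y,J_Ez\rangle.$$

Thus Lemma 2.6 applies with $\Sigma=S_E$.

**Step 2.** We prove (i).

Apply Lemma 2.7(i) with $\omega(s)=e^{-1/s}$. For every $p\ge2$ there is then $C_p$ such that

$$\Delta(s,t)\le C_p|s-t|^p\qquad\forall\,s,t\in\mathbb R. \tag{3.3}$$

Let $X_1,X_2,\dots$ be the coordinate functions on $\Omega=\mathbb R^{\mathbb N}$ with the standard Gaussian product measure. For $a\in\ell_2$, the variable $X_a=\sum_j\langle a,e_j\rangle X_j$ is centered Gaussian with variance $\|a\|^2$. Give $\Omega\times[-\frac12,\frac12]$ the product probability measure, denote its second coordinate by $\xi$, and put

$$K=L_2\big(\Omega\times[-\tfrac12,\tfrac12]\big),\qquad\beta=I_b,\qquad Vx=X_x,\qquad\Gamma(a)=g(X_a+\xi).$$

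By Lemma 2.8, $\beta$ satisfies (a) and the strong form of (b) in Lemma 2.9. Integrating first in $\xi$ and using (2.5), we get

$$\langle\Gamma(a),Vx\rangle=\mathbb E(X_aX_x)=\langle a,x\rangle.$$

Also $|\Gamma(a)-X_a|\le\frac32$ pointwise. Thus (3.1) holds. The resulting $F$ and $T_0$ do not depend on $E$, $T$ or $q$, and $F$ is separable and uniformly smooth.

By (2.6) and (3.3), for every $p\ge2$,

$$W(a,a')\le C_p\,\mathbb E|X_{a-a'}|^p=C_p'\|a-a'\|^p.$$

Now let $E$ be $q$-uniformly smooth and $p=q/(q-1)$. Lemma 2.5(ii) yields

$$W(a(y),a(z))\le C_p'\Big(\frac{\|T\|}L\Big)^p\|J_Ey-J_Ez\|^p\le\frac{C_p'}{c_E}\Big(\frac{\|T\|}L\Big)^p\big(1-\langle y,J_Ez\rangle\big).$$

Hence (3.2) holds for large $L$.

**Step 3.** We prove (ii).

Take $L=\|T\|$ and $v_j=L^{-1}Te_j$. The $j$-th coordinate of $a(y)$ is $\langle v_j,J_Ey\rangle\in[-1,1]$. Let $\omega_j=\omega_{v_j}$ be given by Lemma 2.5(i). Apply Lemma 2.7(i) to $s\mapsto\omega_j(2^{-j}s)$, and denote the resulting functions by $g_j,\Delta_j,b_j$. There is $C_j\ge1$ such that

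$$\Delta_j(s,t)\le C_j\,\omega_j(2^{-j}|s-t|)\qquad\text{for }0<|s-t|\le2^{j+1}. \tag{3.4}$$

Let $K$ be the Hilbert sum of countably many copies of $L_2[-\frac12,\frac12]$. Let $(Vx)_j$ be the constant function $\langle x,e_j\rangle$, and put

$$\Gamma(a)_j(\xi)=2^{-j}g_j\big(2^j\langle a,e_j\rangle+\xi\big),\qquad\beta(\varphi)=\sum_{j=1}^\infty\frac{8^{-j}}{C_j}I_{b_j}(2^j\varphi_j).$$

By (2.5), $\Gamma(a)_j$ has mean $\langle a,e_j\rangle$ and differs from it by at most $\frac32\cdot2^{-j}$. This gives (3.1).

By Lemma 2.8, the gradient of the $j$-th term of $\beta$ has norm at most $2^{-j}(1+\|\varphi\|)$. The series for $\beta$ and $\nabla\beta$ therefore converge uniformly on bounded sets, which proves (a) in Lemma 2.9.

Suppose that $m_\beta(\varphi_n,\psi_n)\to0$ for bounded sequences. By Lemma 2.8, each component of $\varphi_n-\psi_n$ tends to zero in norm. Hence $\varphi_n-\psi_n\rightharpoonup0$, and the uniform convergence of the series gives $\beta(\varphi_n)-\beta(\psi_n)\to0$. Thus (b) holds as well.

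Finally, (2.6), (3.4) and Lemma 2.5(i) give

$$\begin{aligned}W(a(y),a(z))&=\sum_{j=1}^\infty\frac{8^{-j}}{C_j}\int_{-1/2}^{1/2}\Delta_j\big(2^j\langle v_j,J_Ey\rangle+\xi,\ 2^j\langle v_j,J_Ez\rangle+\xi\big)\,d\xi\\&\le\sum_{j=1}^\infty8^{-j}\big(1-\langle y,J_Ez\rangle\big),\end{aligned}$$

where the terms with $\langle v_j,J_Ey\rangle=\langle v_j,J_Ez\rangle$ in the first sum vanish. This proves (3.2) and the theorem. □

We next determine when the model can be a Hilbert triple, with the exact bound for its operator norm.

**Theorem 3.2.** *Let $E$, $T$ and $L>0$ be given. The following are equivalent.*

*(a) $\|y+Tx\|^2\le\|y\|^2+2\langle Tx,J_Ey\rangle+L^2\|x\|^2$ for all $y\in E$ and $x\in\mathscr H$.*

*(b) For every $B$, the triple $(E,T,B)$ has a model over the Hilbert space $\mathscr H\oplus\mathbb R$ with $\tilde Tx=(Lx,0)$.*

*(c) For every $y\in E$, the triple $(E,T,N_{\{-y\}})$ has a Hilbert model with $\|\tilde T\|\le L$.*

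*Proof.* Assume (a). Taking $y=0$ gives $\|T\|\le L$. For $y\in S_E$, define

$$\Theta y=\big(a(y),\sqrt{1-\|a(y)\|^2}\big),\qquad a(y)=L^{-1}T^*J_Ey. \tag{3.5}$$

The first condition in (2.2) is clear. Let $y,z\in S_E$, and write $\Theta y=(a,s)$ and $\Theta z=(a',s')$. For $w\in\mathscr H$, condition (a) with $x=w/L$ gives

$$\langle y,J_Ez\rangle+\langle w,a'\rangle=\langle y+Tx,J_Ez\rangle\le\|y+Tx\|\le\big(\|w+a\|^2+s^2\big)^{1/2}.$$

With $w=ta'-a$, this becomes

$$\langle y,J_Ez\rangle\le\langle a,a'\rangle+\big(t^2\|a'\|^2+s^2\big)^{1/2}-t\|a'\|^2.$$

Take $t=s/s'$ if $s'>0$, and let $t\to\infty$ if $s'=0$. In both cases,

$$\langle y,J_Ez\rangle\le\langle a,a'\rangle+ss'=\langle\Theta y,\Theta z\rangle.$$

Lemma 2.6 gives (b), and (b) clearly implies (c).

Assume (c). For $B=N_{\{-y\}}$, the mapping $U_1(x)=T^*J_E(y+Tx)$ is the Gâteaux gradient of $\frac12\|y+Tx\|^2$. Since it also comes from the Hilbert model, it is $L^2$-Lipschitz. Integration along the segment $[0,x]$ gives (a). □

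By a *run* we mean sequences $\{x_n\},\{w_n\},\{z_n\},\{u_n\},\{y_n\}$ satisfying (1.4). Another triple *reproduces* the run if the same sequences satisfy (1.4) for that triple, with all other data and parameters unchanged. A model reproduces every run. Reproducing one run is a much weaker requirement, since it fixes only the vectors $\lambda_nU_{\eta_n}(w_n)$.

**Theorem 3.3.** *(i) If $E$ is 2-uniformly smooth, then every triple $(E,T,B)$ has a Hilbert model with $\|\tilde T\|\le\sqrt{\kappa_E}\,\|T\|$.*

*(ii) If $E$ is not 2-uniformly smooth, then there are $T:\ell_2\to E$ and a run of (1.4) for $(E,T,N_{\{0\}})$ that no Hilbert triple reproduces. The remaining data and parameters satisfy the hypotheses of [18, Theorem 3.2].*

*(iii) For every admissible $E$, any finitely many steps of a run are reproduced by a Hilbert triple.*

*Proof.* Assertion (i) follows from Lemma 2.4 and Theorem 3.2.

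For (iii), let $\Sigma\subset S_E$ be a finite nonempty set containing the directions of the nonzero residuals used in those steps. By strict convexity, $\langle y,J_Ez\rangle<1$ for distinct $y,z\in\Sigma$. For the mapping (3.5), $\langle\Theta y,\Theta z\rangle\to1$ as $L\to\infty$. So Lemma 2.6 applies for large $L$, with $\tilde Tx=(Lx,0)$.

We divide the proof of (ii) into three steps.

**Step 1.** We construct $T$.

The mapping $J_E$ is not Lipschitz on $S_E$. Otherwise it would be Lipschitz on $E$ by homogeneity, and integration would give the inequality of Lemma 2.4. Hence there are $v_k,v_k',v_k''\in S_E$ with

$$\langle v_k'',J_Ev_k-J_Ev_k'\rangle>8^ks_k,\qquad s_k:=\|v_k-v_k'\|>0.$$

Define a bounded operator $T:\ell_2\to E$ by

$$Te_{3k-2}=2^{-k}v_k,\qquad Te_{3k-1}=2^{-k}s_k^{-1}(v_k'-v_k),\qquad Te_{3k}=2^{-k}v_k''.$$

For $B=N_{\{0\}}$, the mappings (1.3) are $U(x)=T^*J_ETx$ and $d(x)=\|Tx\|$. The points $p_k=2^ke_{3k-2}$ and $p_k'=p_k+2^ks_ke_{3k-1}$ satisfy $Tp_k=v_k$ and $Tp_k'=v_k'$. Pairing with $e_{3k}$ gives

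$$\|U(p_k)-U(p_k')\|>4^ks_k=2^k\|p_k-p_k'\|. \tag{3.6}$$

Since $0<s_k<2$, the range of $T$ has dimension at least two. Choose a sequence $\{\hat x_n\}_{n\ge2}$ that contains all $p_k$ and $p_k'$, such that the vectors $T\hat x_n$ form a dense subset of the unit sphere of $T(\ell_2)$.

**Step 2.** We construct the run.

Choose $t_n>0$ so that $x_n=t_n\hat x_n$ satisfies $\|x_{n+1}\|\le\|x_n\|/20$ for $n\ge2$, and put $x_1=x_2$. Take

$$A=0,\quad f=0,\quad D=I,\quad\theta_n=0,\quad\gamma=\mu_n=\eta_n=\tau_n=1,\quad\alpha_n=\frac1n,$$

$$\delta_{n,0}=\frac15,\qquad\delta_{n,i}=\frac45\cdot\frac{2^{-i}}{1-2^{-n}}\quad(1\le i\le n).$$

In the notation of [18], $\theta_n=0$ results from $\xi_n=0$ and is immaterial when $x_n=x_{n-1}$. Then $w_n=x_n$ and

$$u_n=z_n=x_n-\frac{d(x_n)^2}{2\|U(x_n)\|^2}U(x_n).$$

As $\langle x_n,U(x_n)\rangle=d(x_n)^2=t_n^2>0$, the vector $x_n-z_n$ is nonzero. It is half the orthogonal projection of $x_n$ onto the line spanned by $U(x_n)$. Thus $\frac12\|x_n\|\le\|z_n\|\le\|x_n\|$, and the $z_n$ are distinct and nonzero. Define

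$$Sz_n=\frac54\Big(\frac n{n-1}x_{n+1}-\frac15z_n\Big),$$

and $Sx=0$ at all other points. Then $\|Sx\|\le\frac12\|x\|$ for every $x$. Hence $S$ is 0-demicontractive, its only fixed point is 0, and $I-S$ is demiclosed at zero. With $S_ix=\{Sx\}$ for all $i$, we have $y_n=\frac n{n-1}x_{n+1}$, so (1.4) holds.

**Step 3.** We show that no Hilbert triple reproduces this run.

Suppose that one does. The equality of the steps $x_n-z_n$ gives numbers $c_n>0$ with

$$\tilde U_1(x_n)=c_nU(x_n),\qquad\tilde d_1(x_n)^2=c_nt_n^2.$$

Put $\rho_n=\tilde r_1(x_n)/t_n$. Then

$$\tilde T^*\rho_n=c_nU(\hat x_n),\qquad\|\rho_n\|^2=c_n=\langle\hat x_n,\tilde T^*\rho_n\rangle. \tag{3.7}$$

Apply (2.1) to the Hilbert triple at $x_n$ and $x_m$. By (3.7), the terms with $t_n^2$ and $t_m^2$ cancel. Division by $t_nt_m$ leaves

$$2\langle\rho_n,\rho_m\rangle\ge\langle\hat x_m,\tilde T^*\rho_n\rangle+\langle\hat x_n,\tilde T^*\rho_m\rangle.$$

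Using (3.7) again, we obtain

$$\begin{aligned}\|\rho_n-\rho_m\|^2&\le\langle\hat x_n-\hat x_m,\tilde T^*(\rho_n-\rho_m)\rangle\\&=\langle T\hat x_n-T\hat x_m,\,c_nJ_ET\hat x_n-c_mJ_ET\hat x_m\rangle\\&\le(c_n+c_m)\|T\hat x_n-T\hat x_m\|.\end{aligned} \tag{3.8}$$

If $\|T\hat x_n-T\hat x_m\|\le\frac18$, it follows that $(\sqrt{c_n}-\sqrt{c_m})^2\le\frac14\max\{c_n,c_m\}$. Hence $c_m\ge c_n/4$ in that case.

By Gołąb's theorem (see [13]), the unit circle of a normed plane has length at most 8. Any two vectors $T\hat x_n,T\hat x_m$ are therefore joined by an arc of length at most 4 in the unit sphere of $T(\ell_2)$. Cut the arc into 64 equal parts, and move each interior division point by at most $\frac1{32}$ to a term of the dense sequence. This gives $c_m\ge4^{-64}c_n$, so $c_*:=\inf_nc_n>0$.

The first line of (3.8) yields $\|\rho_n-\rho_m\|\le\|\tilde T\|\|\hat x_n-\hat x_m\|$. By (3.7),

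$$\begin{aligned}\|U(\hat x_n)-U(\hat x_m)\|&\le\|\tilde T\|\,\Big\|\frac{\rho_n}{\|\rho_n\|^2}-\frac{\rho_m}{\|\rho_m\|^2}\Big\|\\&=\|\tilde T\|\frac{\|\rho_n-\rho_m\|}{\|\rho_n\|\|\rho_m\|}\le\frac{\|\tilde T\|^2}{c_*}\|\hat x_n-\hat x_m\|.\end{aligned}$$

This contradicts (3.6). □

Finally, the universal space of Theorem 3.1(i) cannot be replaced by the scale of Lebesgue spaces.

**Proposition 3.4.** *There is a two-dimensional admissible space $E$, which is $q$-uniformly smooth for some $q>1$, such that the triple $(E,I,N_{\{0\}})$ on $\mathscr H=\mathbb R^2$ has no model over any space $L_p$, $1<p<\infty$.*

*Proof.* Take $a_n=6^{-3}$ in Lemma 2.7. Apply Lemma 2.9 with $K=\mathbb R$, $\beta=b$ and $R=1$, and let $E$ be the space $Y=F^*$ from its proof. By Lemma 2.7(ii), the duality mapping (2.8) is Hölder continuous on $S_E$. Hence $E$ is $q$-uniformly smooth for some $q>1$.

For $s\in[0,1]$, let $y_s=J_F\Lambda(g(s))\in S_E$. These points are distinct, and $J_Ey_s=\Lambda(g(s))$. By (2.7) and (2.4),

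$$\langle y_s-y_t,J_Ey_s-J_Ey_t\rangle\le2\Delta(s,t)\le C|s-t|^3.$$

Suppose that there is a model over $L_p$, and put $\rho_s=\tilde r_1(y_s)$. Then $\|\rho_s\|=1$, and (2.1) gives

$$\langle\rho_s-\rho_t,J_{L_p}\rho_s-J_{L_p}\rho_t\rangle\le C|s-t|^3.$$

Write $a^{[k]}=|a|^k\operatorname{sgn}a$, so that $J_{L_p}\rho_s=\rho_s^{[p-1]}$. The Cauchy–Schwarz inequality, applied to $\int_{a'}^a|\xi|^{p/2-1}d\xi$, gives the familiar estimate

$$\big(a^{[p/2]}-a'^{[p/2]}\big)^2\le\frac{p^2}{4(p-1)}(a-a')\big(a^{[p-1]}-a'^{[p-1]}\big).$$

Thus the image $s\mapsto\rho_s^{[p/2]}\in L_2$ of our curve under the Mazur map is Hölder continuous with exponent $\frac32$, and so it is constant. Then $\rho_s$ is constant, and so is $J_Ey_s=\tilde T^*J_{L_p}\rho_s$. This contradicts the injectivity of $J_E$. □

**Remark 3.5.** These results bear on [18, Theorem 3.2] in the following ways.

(a) For 2-uniformly smooth $E$, such as $L_p$ with $2\le p<\infty$, that theorem follows from its special case in which $E$ is a Hilbert space.

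(b) For separable $\mathscr H$ and $q$-uniformly smooth $E$, it follows from its special case in which $E$ is one fixed renorming of $\ell_2$.

(c) For every admissible $E$ that is not 2-uniformly smooth, such as $L_p[0,1]$ with $1<p<2$, the algorithm has runs that no Hilbert triple reproduces.

The reductions (a) and (b) apply equally to any convergence theorem whose algorithm, hypotheses and conclusion depend on the triple only through $U_\eta$ and $d_\eta$.

**Remark 3.6.** A model may have a larger operator norm, so a condition such as $\lambda\|T\|^2<2$ in (1.2) need not be preserved. This is why the self-adaptive step size matters.

The differentiability hypothesis in Theorem 3.1(ii) is necessary for the conclusion stated there to hold for all $T$. Indeed, let $y\in S_E$, and let $(F,\tilde T,N_{\tilde C})$ be a model of $(E,T,N_{\{-y\}})$. Then $\|\tilde r_1(0)\|=1$ and

$$\|y\pm tTx\|=\operatorname{dist}(\pm t\tilde Tx,\tilde C)\le\|\tilde r_1(0)\pm t\tilde Tx\|.$$

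As $F$ and $\tilde T$ do not depend on $y$, this gives $\varrho_{Tx}\le\varrho_{\tilde Tx}$. We do not know whether every triple over a uniformly convex and merely smooth space has a model over some admissible renorming of a Hilbert space.

## 4. NUMERICAL EXAMPLE

In this section, we write out the Hilbert model in a simple case.

**Example 4.1.** Let $\mathscr H=\mathbb R^2$, $E=(\mathbb R^2,\|\cdot\|_4)$, $T=I$ and $B=N_{\{0\}}$. With $A=0$ and $\tau_n=2$, the step $w_n\mapsto z_n$ of (1.4) is the mapping

$$(s,t)\mapsto(s,t)-\frac{s^4+t^4}{s^6+t^6}(s^3,t^3),\qquad(s,t)\ne0. \tag{4.1}$$

The same mapping is the self-adaptive step of a split feasibility problem for a closed convex cone in Euclidean $\mathbb R^3$.

*Solution.* For $x=(s,t)\neq0$, we have $d_\eta(x)=\|x\|_4$ and $U_\eta(x)=J_Ex=(s^3,t^3)/\|x\|_4^2$. Here $\|T\|=1$ and $\kappa_E=3$, so Theorem 3.2 applies with $\tilde Tx=(\sqrt3\,x,0)$. By (3.5) and the proof of Lemma 2.6, we may take $\tilde B=N_{\tilde C}$, where $\tilde C$ is the closed convex hull of the points

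$$\tilde\zeta(x)=\Big(\sqrt3\,x-\tfrac1{\sqrt3}J_Ex,\ -\sqrt{\|x\|_4^2-\tfrac13\|J_Ex\|_2^2}\Big),\qquad x\in\mathbb R^2.$$

This set is a cone because $\tilde\zeta$ is positively homogeneous. The Euclidean projection of $\tilde Tx$ onto $\tilde C$ is $\tilde\zeta(x)$. Consequently,

$$\operatorname{dist}(\tilde Tx,\tilde C)=\|x\|_4,\qquad\tilde T^*\big(\tilde Tx-\tilde\zeta(x)\big)=J_Ex,$$

so both problems have the step (4.1). Table 1 lists the first iterates of (4.1) from $(2,1)$, rounded to four decimals.

TABLE 1. The common iterates and the projections in the model

| $n$ | $x_n$ | $\tilde\zeta(x_n)$ | common residual norm |
|---|---|---|---|
| 1 | $(2,\ 1)$ | $(2.3439,\ 1.5920,\ -1.6878)$ | 2.0305 |
| 2 | $(-0.0923,\ 0.7385)$ | $(-0.1590,\ 0.8528,\ -0.6030)$ | 0.7385 |
| 3 | $(-0.0909,\ -0.0002)$ | $(-0.1049,\ -0.0003,\ -0.0742)$ | 0.0909 |
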